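\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\NAT}{\mathbb{N}}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\TOWER}{\textsc{Tower}}
\newcommand{\mac}[1]{\mathsf{#1}}
\newcommand{\kw}[1]{\textbf{#1}}
\newcommand{\stp}{\mathrm{stop}}

\title{Tuning Certainty Factors in Qualified Functional Logic Programming:
A Generic Reduction and the Exact Complexity for Stack Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tuning Certainty Factors}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Qualified Constraint Functional Logic Programming every rule carries an
attenuation factor, which the programmer must supply. We study the inverse
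problem for certainty degrees. Given a finite program whose rules carry either
the factor $1$ or one of $k$ unknowns, can the unknowns be chosen in $(0,1]$ so
that the best certainties of given goals satisfy given inequalities? Over any
constraint domain, we reduce this \emph{tuning problem} to the solvability of
goals for unqualified copies of the program. The reduction iterates a bound on
the proofs of these copies only $O(k^2)$ times. For \emph{stack programs},
whose Boolean functions work at the head of one list over a finite alphabet,
tuning is $(k+1)$-\EXP-complete for every fixed $k$, and \TOWER-complete when
$k$ is part of the input. For the analogous programs over a list of lists,
the number of exponentials is $\Theta(k^2)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Logic programs with numerical rule weights go back at least to van Emden
\cite{vE86}. In his calculus, the certainty of a conclusion is the least
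certainty of its premises, multiplied by the \emph{attenuation factor} of the
clause. Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{RR08} extended this idea
to abstract qualification domains $\mathcal{D}$, among them the domain $\U$ of
certainty degrees.

Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR09} added lazy
non-deterministic functions and constraints over a domain $\C$. For the
resulting scheme $\mathrm{QCFLP}(\mathcal{D},\C)$ they gave a rewriting logic
and a correct translation into unqualified programs. Their intended
application, pursued also in \cite{CRR14}, is information retrieval with
answers graded by their qualification. This theory starts once the attenuation
factors have been written down. But the factors encode expert judgement, and an
expert can more easily say which answers should be accepted, rejected or
preferred than whether a rule deserves $0.7$ or $0.8$.

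We therefore ask whether factors meeting such requirements exist, and how hard
it is to find out. Two infinities are involved. The factors range over the
reals, and rejecting an answer is a statement about all its proofs. Nor does a
certainty threshold bound the depth of those proofs, since an unknown factor may
be arbitrarily close to $1$. We work with finite programs over $\U$ in which
every factor other than $1$ is one of $k$ unknowns, and we prove the following.

\begin{enumerate}
\item Over any constraint domain, the best certainty of a goal is a finite
maximum of minima of monomials in the unknowns. A bound on the exponents is
reached by $O(k^2)$ iterations of a function determined by unqualified
\emph{copies} of the program (Theorem~\ref{thm:closed}). For a class of
programs closed under copies, tuning is decidable iff the solvability of
unqualified goals is. If solvability and proof depth are elementary, $O(k^2)$
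exponentials suffice (Theorem~\ref{thm:transfer}).
\item For stack programs, tuning is $(k+1)$-\EXP-complete for each fixed $k$,
and \TOWER-complete for unbounded $k$ (Theorem~\ref{thm:stack}). Thus each
unknown real number costs exactly one exponential. One positive and one
negative example suffice for hardness.
\item For nested stack programs, which work on a list of lists, tuning with
$k\ge2$ unknowns is $(\lfloor k^2/4\rfloor+1)$-\EXP-hard and belongs to
$O(k^2)$-\EXP{} (Theorem~\ref{thm:nested}). So the quadratic bound in item~1
has the right order of growth.
\end{enumerate}

The upper bounds rest on a geometric fact. The minimal points of $\NAT^k$ that
violate an inequality $w\cdot m\le\theta$ with $w\ge0$ occur at only $O(k^2)$
widely separated scales, whatever the real coefficients are
(Lemma~\ref{lem:scales}).

We know of no earlier complexity classification of this problem. Tuning was
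proposed for multi-adjoint logic programs by Moreno, Penabad and Vidal
\cite{MPV16}, whose algorithm computes one symbolic answer per test case and
tries a finite set of candidate values. Barbarossa and Pistone \cite{BP23} use
tropical semantics to reduce infinitely many executions of a higher-order
program to a combinatorial description of the optimal ones. Stack programs
correspond to pushdown reachability games, and the case $k=0$ of item~2 is
classical \cite{BEM97,Wal01}. The closest quantitative result is due to Carayol
and Hague \cite{CH18}. They compute strategies that minimize the number of
moves in doubly exponential time, and show that doubly exponentially many
moves may be needed. In our terms this is the case of one factor attached to
every rule.

Several of our tools are borrowed. Finiteness statements like that in item~1
are familiar consequences of well-quasi-ordering, and computing finite bases by
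queries goes back to Valk and Jantzen \cite{VJ85}. Our contribution there is a
number of iterations that depends only on $k$, and quadratically. We also use
procedure summaries as in \cite{BEM97,Wal01}, an induction on large coordinates
in the manner of Rackoff \cite{Rac78}, and small integer representatives of
weight vectors, as in \cite{FT87}. The lower bounds use Stockmeyer's nested
counters \cite{Sto74}, which Cachat and Walukiewicz \cite{CW07} verify by means
of higher-order stacks. Here an unknown factor verifies each level of counters.

\begin{figure}[ht]
\begin{verbatim}
nat --> zero                                 make --> nat
nat -z1-> s(nat)                             make --> double(make)
double(zero) --> zero                        make --> dec(make)
double(s(X)) -z2-> s(s(double(X)))           dec(s(X)) --> X
\end{verbatim}
\caption{A program with two unknown attenuation factors}\label{fig:example}
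\end{figure}

Figure~\ref{fig:example} gives a small example. Let $\delta_i$ be the goal
$\mathtt{make}==\mathtt{s}^i(\mathtt{zero})$. It has infinitely many proofs.
Each of them builds at least $i$ successors, either with \texttt{nat} or with
\texttt{double}, and in the second case \texttt{nat} must still supply one
successor. Since arguments are not attenuated, one finds
\[
\best_{\delta_3}=\max(z_1^3,\min(z_1,z_2^2)),\qquad
\best_{\delta_8}=\max(z_1^8,\min(z_1,z_2^4)).
\]
The requirements $\best_{\delta_3}\ge0.8$ and $\best_{\delta_8}<0.6$ are met by
$z_1=0.93$ and $z_2=0.5$. If $0.6$ is replaced by $0.5$, no factors meet them.

Section~\ref{sec:prelim} fixes the semantics and the problem.
Section~\ref{sec:generic} proves the generic reduction.
Sections~\ref{sec:stack} and~\ref{sec:nested} treat stack programs and nested
stack programs, and Section~\ref{sec:concl} lists some open questions.

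\section{Symbolic Programs and Costs}\label{sec:prelim}

We first recall what is needed from \cite{CRR09}. A constraint domain $\C$
provides basic values and primitive functions, including strict equality.
\emph{Terms} $t$ are built from variables, basic values, the undefined value
$\bot$ and data constructors. \emph{Expressions} $e$ may also contain primitive
and defined function symbols. Substitutions map variables to terms. An
\emph{atomic constraint} $\delta$ has the form $g(\overline e)==v$, where $g$
is primitive and $v$ is a variable, a basic value or a nullary constructor.
An unqualified \emph{rule} has the form
$f(\overline t)\to r\Leftarrow\delta_1,\dots,\delta_l$, where $f$ is a defined
symbol, $\overline t$ is linear, and $\bot$ does not occur.

Figure~\ref{fig:crwl} shows the rewriting logic for unqualified programs,
relative to a finite set $\Pi$ of primitive constraints. We always take $\Pi$
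satisfiable, because everything follows from an unsatisfiable set. We call the
premises $r\to t$ and $\delta_j$ of \textbf{DF} \emph{body premises}. All other
premises, of any inference rule, are \emph{argument premises}.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|}\hline\\[-1mm]
\ \textbf{TI}\quad $e\to\bot$\qquad
\textbf{RR}\quad $v\to v$\quad for a variable or basic value $v$\\[3mm]
\ \textbf{DC}\quad $\dfrac{(e_i\to t_i)_i}{c(\overline e)\to c(\overline t)}$
\quad for a constructor $c$\\[5mm]
\ \textbf{DF}\quad
$\dfrac{(e_i\to t_i)_i\quad r\to t\quad(\delta_j)_j}{f(\overline e)\to t}$
\quad for a rule instance $f(\overline t)\to r\Leftarrow\overline\delta$\ \\[5mm]
\ \textbf{PF}\quad $\dfrac{(e_i\to t_i)_i}{g(\overline e)\to v}$
\quad if $\Pi\models_\C g(\overline t)\to v$\\[5mm]
\ \textbf{AC}\quad $\dfrac{(e_i\to t_i)_i}{g(\overline e)==v}$
\quad if $\Pi\models_\C g(\overline t)==v$\\[4mm]\hline
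\end{tabular}
\caption{The rewriting logic. \textbf{TI} takes priority over the other rules.}
\label{fig:crwl}
\end{figure}

The qualified logic over $\U$ has the same proof trees, with a certainty
$d\in(0,1]$ attached to each node. It requires $d\le d'$ for each argument
premise of certainty $d'$. It requires $d\le a\,d'$ for each body premise of
certainty $d'$, where $a\in(0,1]$ is the factor of the rule applied.

\begin{definition}[Symbolic Programs]
A \emph{symbolic program} $\Prog$ with $k$ unknowns is a finite set of rules,
each with a \emph{label} in $\{1,z_1,\dots,z_k\}$. Its \emph{skeleton} is
obtained by erasing the labels. For $\alpha\in(0,1]^k$, the qualified program
$\Prog_\alpha$ has $\alpha_j$ in place of $z_j$. A \emph{goal} is an atomic
constraint $\delta$. A \emph{proof of $\delta$} is a proof tree for some
instance $\delta\sigma$ relative to some satisfiable $\Pi$, in which each
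\textbf{DF} step records its program rule. The \emph{best certainty}
$\best_\delta(\alpha)$ is the supremum of the certainties that such proofs can
carry at their root in $\Prog_\alpha$. It is $0$ if $\delta$ has no proof.
A goal with a proof is \emph{solvable}.\qed
\end{definition}

A conjunctive goal can be made atomic by one auxiliary rule with label $1$.

\begin{definition}[Tuning]
A \emph{specification} is a Boolean combination of inequalities $u\le v$, where
$u$ and $v$ are rational numbers, unknowns, or expressions $\best_\delta$. The
\emph{tuning problem} asks, for a symbolic program and a specification, whether
some $\alpha\in(0,1]^k$ satisfies the specification.\qed
\end{definition}

A known rational factor other than $1$ is represented by an unknown whose value
the specification fixes. Such factors count towards $k$.

Vectors are ordered coordinatewise, $\norm{\cdot}$ is the maximum norm, and
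$e_1,\dots,e_k$ denote from now on the unit vectors. We put $e(z_j)=e_j$,
$e(1)=0$ and $\alpha^m=\prod_j\alpha_j^{m_j}$. A \emph{downset} is a downward
closed subset of $\NAT^k$.

\begin{definition}[Costs]
The root of a proof has \emph{cost} $0\in\NAT^k$. If a node has cost $m$, its
argument premises have cost $m$, and its body premises have cost $m+e(z)$, where
$z$ is the label of the rule applied. We write $\cost(\Tree)$ for the set of
costs of the nodes of $\Tree$. The proof \emph{fits} a downset $D$ if
$\cost(\Tree)\subseteq D$.\qed
\end{definition}

\begin{lemma}[Certainty of a Proof]\label{lem:value}
The greatest certainty that a proof $\Tree$ can carry at its root in
$\Prog_\alpha$ is $\min\{\alpha^m\mid m\in\cost(\Tree)\}$.
\end{lemma}
\begin{proof}
Following the path to a node of cost $m$ shows that the root certainty is at
most $\alpha^m$. Conversely, give a node of cost $m$ the least value of
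$\alpha^{m'-m}$ over the costs $m'$ in its subtree. All the required
inequalities then hold.\qed
\end{proof}

We mostly use the \emph{weights} $w_j=-\log_2\alpha_j\ge0$. For
$w\in\REAL_{\ge0}^k$ and $\theta\in\REAL$, the set
\[ D(w,\theta)=\{m\in\NAT^k\mid w\cdot m\le\theta\} \]
is called a \emph{linear downset}. By Lemma~\ref{lem:value}, a proof reaches
certainty $2^{-\theta}$ iff it fits $D(w,\theta)$.

Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. The class $h$-\EXP{} is
deterministic time $\exp_h(n^{O(1)})$. The class \TOWER{} is time
$\exp_{p(n)}(1)$ for elementary $p$, and completeness for it refers to
elementary reductions \cite{Sch16}. We use the following result of Renegar
\cite{Ren92}. An existential sentence over the reals with $k$ variables and $l$
rational polynomials of degree at most $d$, where $l,d\ge2$, is decidable in time
$(ld)^{O(k)}$ times a polynomial in its length.

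\section{A Generic Reduction to Unqualified Programs}\label{sec:generic}

In this section $k\ge1$, and the constraint domain is arbitrary.

\subsection{The Scales of a Linear Downset}

Let $B_N=\{0,\dots,N\}^k$, and let $m\wedge N$ have coordinates $\min(m_j,N)$.

\begin{definition}[Corners, Gaps and Truncation]
A \emph{corner} of a downset $D$ is a minimal element of $\NAT^k\setminus D$.
An interval $(N,L]$ is a \emph{gap} of $D$ if no corner has its norm in that
interval. We put $D^N=\{m\mid m\wedge N\in D\}$, and call $D$
\emph{$N$-truncated} if $D=D^N$.\qed
\end{definition}

The set $D^N$ is an $N$-truncated downset containing $D$. There are finitely
many $N$-truncated downsets, and each is also $(N+1)$-truncated.

\begin{lemma}[Truncation at a Gap]\label{lem:trunc}
If $(N,L]$ is a gap of $D$, then $D^N\cap B_L\subseteq D$.
\end{lemma}
\begin{proof}
A point $m\in B_L\setminus D$ lies above a corner $c$. Since $\norm c\le L$, we
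have $\norm c\le N$. Hence $c\le m\wedge N$ and $m\notin D^N$.\qed
\end{proof}

The next lemma is the source of all our upper bounds. Put
\[ \rho(N)=4(kN)^{k+1},\qquad s(k)=k(k+3)/2 . \]

\begin{lemma}[Few Scales]\label{lem:scales}
Let $c_1,\dots,c_r$ be non-zero corners of a linear downset such that
$\norm{c_{i+1}}>\rho(\norm{c_i})$ for all $i<r$. Then $r\le s(k)$.
\end{lemma}
\begin{proof}
Let the downset be $D(w,\theta)$, with the coordinates ordered so that
$w_1\ge\dots\ge w_k$. The \emph{type} of a corner is the index of its last
non-zero coordinate. As $\sum_{j=1}^k(j+1)=s(k)$, it suffices to show that at
most $j+1$ of the $c_i$ have type $j$.

Let $a_0,a_1,\dots$ be those of type $j$, in their original order, viewed as
points of $\NAT^j$. Minimality gives $\theta<w\cdot a_i\le\theta+w_j$. So
$w_j>0$, and we may rescale to get $w_j=1$. Then $w_1,\dots,w_j\ge1$ and
$|w\cdot(a_i-a_0)|\le1$. We show that the $a_i$ are affinely independent.

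Suppose that $a_t$ lies in the affine hull of $a_0,\dots,a_{t-1}$, and put
$N=\norm{a_{t-1}}$. Choose among the vectors $a_i-a_0$ with $i<t$ a basis of
their span, and let $A$ be the matrix with these columns. It has $h$ columns,
where $1\le h\le k$ because $a_t\ne a_0$. Its entries are integers in $[-N,N]$,
and the entries of $w^{\top}A$ lie in $[-1,1]$. Write $a_t=a_0+A\lambda$.

The polyhedron $\{x\in\REAL^h\mid a_0+Ax\ge0\}$ contains $\lambda$, and it
contains no line. Such a polyhedron is the sum of the convex hull of its
vertices and its recession cone \cite[Ch.~8]{Sch86}. Thus $\lambda=x+y$, where
$x$ is a convex combination of vertices and $Ay\ge0$. Cramer's rule gives
$\norm x\le h!\,N^h\le(kN)^k$. Since $Ay\ge0$ and all relevant weights are at
least $1$,
\[
\norm{Ay}\le w\cdot Ay=w\cdot(a_t-a_0)-w\cdot Ax\le1+k(kN)^k .
\]
Therefore
\[
\norm{a_t}\le\norm{a_0}+\norm{Ax}+\norm{Ay}
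\le N+(kN)^{k+1}+1+k(kN)^k\le\rho(N),
\]
which contradicts the growth assumption.\qed
\end{proof}

\begin{proposition}[Existence of Gaps]\label{prop:gap}
Let $L$ be a function on the positive integers with $L(N)\ge N$. Let $N_0\ge1$
and $N_{i+1}=\rho(L(N_i))$. For any $l$ linear downsets there is
$i\le l\,s(k)$ such that $(N_i,L(N_i)]$ is a gap of all of them.
\end{proposition}
\begin{proof}
Otherwise each of these $l\,s(k)+1$ intervals contains the norm of a corner,
and one downset supplies corners for $s(k)+1$ of them. If $c$ and $c'$ are the
corners for indices $i<i'$, then $\norm{c'}>N_{i+1}\ge\rho(\norm c)$. This
contradicts Lemma~\ref{lem:scales}.\qed
\end{proof}

\subsection{Copies and Closed Forms}

The transformation of \cite{CRR09} passes qualification values through an extra
argument. A truncated downset needs only finitely much information, which the
usual product construction stores in the function symbols.

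\begin{definition}[Copies]
Let $D$ be a non-empty $N$-truncated downset. The unqualified program
$\Prog[D,N]$ has a symbol $f_b$ for each defined symbol $f$ and each $b\in B_N$.
For a syntactic object $o$, let $o_b$ result from giving all its defined symbols
the subscript $b$. For each rule $f(\overline t)\to r\Leftarrow\Delta$ of
$\Prog$ with label $z$, and each $b\in B_N$ such that $b'=(b+e(z))\wedge N$
belongs to $D$, the program contains
\[ f_b(\overline t)\to r_{b'}\Leftarrow\Delta_{b'} . \]
The pair $(\Prog[D,N],\delta_0)$ is a \emph{copy} of the pair formed by the
skeleton of $\Prog$ and the goal $\delta$.\qed
\end{definition}

\begin{lemma}[Correctness of Copies]\label{lem:copy}
Erasing subscripts maps the proofs of $\delta_0$ from $\Prog[D,N]$ onto the
proofs of $\delta$ from $\Prog$ that fit $D$.
\end{lemma}
\begin{proof}
Substitutions introduce no defined symbols, and
$((m\wedge N)+e(z))\wedge N=(m+e(z))\wedge N$. By induction from the root, all
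defined symbols at a node of cost $m$ in a proof of $\delta_0$ therefore carry
the subscript $m\wedge N$. The condition on $b'$ ensures $m\wedge N\in D$, that
is, $m\in D$. Conversely, take a proof that fits $D$ and attach these
subscripts. Every \textbf{DF} step has a body premise, whose cost is in $D$, so
the required rule is present. The other inference rules are unaffected.\qed
\end{proof}

Let $L_\delta(N)$ be the least $L\ge N$ with the following property: whenever
some proof of $\delta$ fits an $N$-truncated downset $D$, some proof of $\delta$
fits $D\cap B_L$. It exists because there are finitely many such $D$, and it is
non-decreasing in $N$.

\begin{theorem}[Closed Form]\label{thm:closed}
Let $\delta$ be a goal for a symbolic program with $k\ge1$ unknowns. Let $M$ be
at least the result of applying $\rho\circ L_\delta$ to $1$ a total of $s(k)+1$
times. Let $\mathcal S$ be the set of downsets $C\subseteq B_M$ that some proof
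of $\delta$ fits. Then, for all $\alpha\in(0,1]^k$,
\[ \best_\delta(\alpha)=\max_{C\in\mathcal S}\ \min_{m\in C}\ \alpha^m , \]
where the empty maximum is $0$. If $\delta$ is solvable, some proof attains this
value.
\end{theorem}
\begin{proof}
The inequality $\ge$ follows from Lemma~\ref{lem:value}. For the converse, take
a proof $\Tree$. Let $w$ be the weights of $\alpha$, let $\theta$ be the maximum
of $w\cdot m$ on $\cost(\Tree)$, and put $D=D(w,\theta)$.
Proposition~\ref{prop:gap} gives a gap $(N,L]$ of $D$ with
$L=L_\delta(N)\le M$. Since $\Tree$ fits $D^N$, some proof $\Tree'$ fits
$D^N\cap B_L$. By Lemma~\ref{lem:trunc}, $\Tree'$ fits $D$, so it is at least as
certain as $\Tree$. The downward closure of $\cost(\Tree')$ belongs to
$\mathcal S$.\qed
\end{proof}

\begin{theorem}[Reduction of Tuning to Solvability]\label{thm:transfer}
Let $\mathcal K$ be a class of pairs of a finite unqualified program and a goal,
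closed under copies. Consider the tuning instances whose skeleton forms a pair
in $\mathcal K$ with each goal of the specification.
\begin{enumerate}
\item Tuning is decidable for these instances iff solvability is decidable in
$\mathcal K$.
\item Suppose that solvability in $\mathcal K$ is decidable in elementary time,
and that every solvable pair has a proof in which the number of \textbf{DF}
steps on each branch is bounded by a fixed elementary function of the size of
the pair. Then instances of size $n$ with $k\ge1$ unknowns are decidable in time
$\exp_{O(k^2)}(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\noindent[\emph{1.}] Solvability is expressed by $\best_\delta>0$. Conversely,
Lemma~\ref{lem:copy} lets us decide whether some proof fits a given truncated
downset. Every downset inside $B_L$ is $(L+1)$-truncated. So we can compute
$L_\delta(N)$ by trying $L=N,N+1,\dots$, and then compute $M$ and $\mathcal S$.
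Substituting the closed forms turns the specification into a Boolean combination
of polynomial inequalities, whose satisfiability over $(0,1]^k$ is decidable.

\smallskip\noindent[\emph{2.}] A copy has size polynomial in $n(N+1)^k$, and the
norm of a cost is at most the number of \textbf{DF} steps on its branch. Hence
$\rho(L_\delta(N))\le\exp_c(n+N)$ for a constant $c$ depending only on
$\mathcal K$. We may thus take $M=\exp_{O(k^2)}(n)$. Computing $\mathcal S$ and
deciding the resulting sentence take time elementary in $n+M$.\qed
\end{proof}

\section{Stack Programs}\label{sec:stack}

We now determine the exact complexity for a basic class of recursive programs.
Lists are written as words, with the head on the left.

\subsection{Programs and Games}

\begin{definition}[Stack Programs]
A \emph{stack program} has a finite set $Q$ of unary defined symbols, a finite
set $\Gamma$ of constants, and rules
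\[ p(a:X)\xrightarrow{z}\mathit{true}\Leftarrow q_1(u_1X),\dots,q_r(u_rX) \]
with $r\ge0$, $a\in\Gamma$ and $u_i\in\Gamma^*$ of length at most $2$. A
condition $q(t)$ abbreviates $q(t)==\mathit{true}$. Goals have the form $p(u)$
with $u\in\Gamma^+$.\qed
\end{definition}

Such a program defines a game. In the configuration $(p,av)$, \emph{Prover}
selects a rule for $p$ and $a$, which adds $e(z)$ to the cost. If $r=0$, the
play ends with outcome $\stp$. Otherwise \emph{Refuter} selects a condition, and
the play continues in $(q_i,u_iv)$. Together these choices form one \emph{move}.
A play that reaches $(q,\varepsilon)$ ends with outcome $q$. A \emph{strategy}
always means a finite tree of choices for Prover in which every play ends with
an outcome.

\begin{lemma}[Proofs and Strategies]\label{lem:game}
Some proof of $p(u)$ fits a downset $D$ iff Prover has a strategy from $(p,u)$
whose plays all stop with a cost in $D$.
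\end{lemma}
\begin{proof}
As $\Pi$ is satisfiable, a condition $q(t)$ must be derived from
$q(t)\to\mathit{true}$, and this must be derived by \textbf{DF}. Its argument
premise $t\to t'$ is provable exactly when $t'$ results from $t$ by replacing
subterms with $\bot$. Restoring the full lists, starting at the root, turns the
\textbf{DF} steps of a proof into a strategy. Conversely, a strategy becomes a
proof by supplying the premises $t\to t$. In both directions the cost of each
play is the cost of a node, and the cost of each node is below that of a
play.\qed
\end{proof}

An \emph{objective} is a family of downsets $D_o$, one for each outcome
$o\in Q\cup\{\stp\}$. A \emph{position} $(p,u,m)$ also records the cost $m$
incurred so far. A strategy \emph{wins} from it if $m+y\in D_o$ for every play
with cost $y$ and outcome $o$. The objective is \emph{linear} if
$D_o=D(w,\theta_o)$ with a common $w$. A negative $\theta_o$ forbids the outcome
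$o$.

\subsection{The Upper Bound}

Let $n\ge2$ bound $|Q|$ and $|\Gamma|$. Solving a copy directly would take time
exponential in $(N+1)^k$, and would lose an exponential at each of the scales.
We avoid this by using the total order on budgets.

A \emph{monitor} consists of a finite set $\Lambda$, a map $b\mapsto bz$ on
$\Lambda$ for each label $z$, and a set $F_o\subseteq\Lambda$ for each outcome.
A play from $(p,u,b)$ with label sequence $\sigma$ and outcome $o$ is won if
$b\sigma\in F_o$. Write $b'\preceq b$ if $b\sigma\in F_o$ implies
$b'\sigma\in F_o$ for all $\sigma$ and $o$. The monitor is \emph{ordered} if this
preorder is total.

\begin{lemma}[Ordered Monitors]\label{lem:monitor}
For an ordered monitor, put $H=n^2(|\Lambda|+1)^{n+1}$. If Prover wins from
$(p,u,b)$, she can do so in at most $|u|2^H$ moves while keeping the list length
at most $|u|+H$. Whether she wins is decidable in time polynomial in $H$ and the
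size of the input.
\end{lemma}
\begin{proof}
Let $\mathcal I$ consist of the sets $I\subseteq Q\times\Lambda$ such that
$(q,b)\in I$ and $b'\preceq b$ imply $(q,b')\in I$. By totality,
$|\mathcal I|\le(|\Lambda|+1)^n$. We define maps $S^i_a$ on $\mathcal I$,
extended to words by $S^i_\varepsilon=\mathrm{id}$ and
$S^i_{av}=S^i_a\circ S^i_v$. Put $S^0_a(I)=\emptyset$. Put
$(p,b)\in S^{i+1}_a(I)$ iff some rule for $p$ and $a$, with label $z$, satisfies
one of the following:
\begin{itemize}
\item it has no conditions, and $bz\in F_\stp$;
\item it has conditions, and $(q,bz)\in S^i_v(I)$ for each condition $q(vX)$.
\end{itemize}
Since $b'\preceq b$ implies $b'z\preceq bz$, the values belong to $\mathcal I$.
By induction they are monotone in $I$ and in $i$. There are at most $H$ tuples
$(a,I,p,b)$, so $S^H$ is a fixpoint.

Let $I_0=\{(q,b)\mid b\in F_q\}\in\mathcal I$. If Prover wins from $(p,u,b)$,
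then $(p,b)\in S^H_u(I_0)$, by the fixpoint equation and induction on the depth
of her strategy.

Conversely, let $(p,b)\in S^i_a(I)$. We claim that from $(p,a,b)$ Prover can
force either a stop in $F_\stp$ or a position $(q,\varepsilon,b')$ with
$(q,b')\in I$, using at most $2^i-1$ moves and lists of length at most $i$.
Indeed, she plays the witnessing rule and then, by induction, removes each of
the at most two new symbols with a strategy of index $i-1$. Concatenating these
strategies along $u$ proves the bounds. Computing $S^H$ gives the
algorithm.\qed
\end{proof}

Thus the list length is polynomial in $|\Lambda|$, although the number of moves
need not be. The next proof uses the list length: once a coordinate has been
truncated, one unknown disappears, and Prover can finish quickly by induction.

\begin{proposition}[Small Strategies]\label{prop:small}
For each $k\ge0$ there is a polynomial $\pi_k$ such that
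$M_k=\exp_{k+1}(\pi_k(n))$ has the following property. If Prover wins a linear
objective from $(p,u,m)$ in a stack program with $k$ unknowns, she has a winning
strategy whose plays have at most $|u|2^{M_k}$ moves and add a cost of norm at
most $|u|M_k$.
\end{proposition}
\begin{proof}
Shifting the thresholds, we may assume $m=0$. For each $k$ it also suffices to
treat $|u|=1$. To see this, let $u=av$ and cut the plays of a winning strategy
when the list first becomes $v$. Let $\theta'_q$ be the largest value of
$w\cdot m'$ at a cut position $(q,v,m')$, or $-1$ if there is none, and let
$\theta'_\stp=\theta_\stp$. Prover wins this linear objective from $(p,a,0)$, so
she wins it with a small strategy. Each position $(q,v,m'')$ reached by that
strategy satisfies $w\cdot m''\le w\cdot m'$ for some cut position $(q,v,m')$.
It is therefore winning, and we continue by induction on the list length.

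So let $u=a$. We reason by induction on $k$, choosing $\pi_k(n)\ge n$.

\smallskip\noindent\emph{Basis} ($k=0$). Apply Lemma~\ref{lem:monitor} to a
monitor with one state.

\smallskip\noindent\emph{Inductive step} ($k\ge1$). Put $E=2^{M_{k-1}}$ and
\[
H(N)=n^2\bigl((N+1)^k+1\bigr)^{n+1},\qquad L(N)=2N+(1+kH(N))E .
\]
Proposition~\ref{prop:gap}, started at $N_0=E$, gives $N=N_i$ with
$i\le(n+1)s(k)$ such that $(N,L(N)]$ is a gap of every $D_o$. Write $H=H(N)$ and
$L=L(N)$. The \emph{truncated game} is given by the monitor
\[ \Lambda=B_N,\qquad bz=(b+e(z))\wedge N,\qquad F_o=D_o\cap B_N . \]
Prover wins it from $(p,a,0)$, because $D_o\subseteq D_o^N$.

This monitor is ordered. Indeed, let $w\cdot b'\le w\cdot b$ and
$b\sigma\in F_o$. Let $y$ be the cost of $\sigma$, truncated at $N$. Then
$b+y\in D_o^N\cap B_{2N}$, so $b+y\in D_o$ by Lemma~\ref{lem:trunc}. Hence
$b'+y\in D_o$, and $b'\sigma=(b'+y)\wedge N\in F_o$.

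Let $J(b)=\{j\mid b_j=N\}$. Call $(q,v,b)$ \emph{good} if it is winning in the
truncated game and $|v|\le1+|J(b)|H$. For a cost $y$, let $y^\circ$ be $y$ with
the coordinates in $J(b)$ set to $0$. We prove two claims for good positions, by
downward induction on $|J(b)|$.
\begin{itemize}
\item[(a)] Prover has a strategy with at most $|v|2^H+(1+kH)E$ moves such that
$b+y^\circ\in D_o\cap B_L$ for each play of cost $y$ and outcome $o$.
\item[(b)] If $J(b)\ne\emptyset$, she wins the truncated game in at most $|v|E$
moves.
\end{itemize}

\noindent[(a)] Prover follows the strategy of Lemma~\ref{lem:monitor} until the
play ends or a new coordinate reaches $N$. In the second case the list has grown
by at most $H$, so the new position is good. By (b) for that position, she
finishes in at most $(1+kH)E$ further moves. The combined strategy wins the
truncated game. Moreover $b_j+y_j\le N+(1+kH)E\le L$ for $j\notin J(b)$. Since
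\begin{equation}\label{eq:circ}
(b+y^\circ)\wedge N=(b+y)\wedge N ,
\end{equation}
we get $b+y^\circ\in D_o^N\cap B_L$, and Lemma~\ref{lem:trunc} applies.

\smallskip\noindent[(b)] Replace the labels $z_j$ with $j\in J(b)$ by $1$. The new
program has at most $k-1$ unknowns, and a play of original cost $y$ now costs
$y^\circ$. By (a), Prover wins its linear objective with thresholds
$\theta_o-w\cdot b$. By the main induction hypothesis she wins it in at most
$|v|E$ moves. Each play of this strategy has $b+y^\circ\in D_o$, and so by
\eqref{eq:circ} it is won in the truncated game.

\smallskip
Now apply (a) to $(p,a,0)$, where $J(0)=\emptyset$. We obtain a strategy for the
original objective with costs in $B_L$ and at most $2^H+L\le2^{L+1}$ moves. It
remains to bound $L+1$. There is a constant $c$, depending only on $k$, such that
$\rho(L(N'))\le(N')^{cn}$ for all $N'\ge E$. Hence
\[
\log_2(L+1)\le\log_2N_{i+1}\le M_{k-1}\,(cn)^{(n+1)s(k)+1} .
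\]
As $k\ge1$, this is at most $\exp_k(\pi_k(n))$ for a suitable polynomial
$\pi_k$.\qed
\end{proof}

\begin{proposition}[Membership]\label{prop:upper}
For fixed $k$, tuning stack programs with $k$ unknowns is in $(k+1)$-\EXP.
\end{proposition}
\begin{proof}
For $k=0$ use Lemma~\ref{lem:monitor}. Otherwise let $n$ be the size of the
instance and put $M=nM_k$. By Lemma~\ref{lem:game} and
Proposition~\ref{prop:small}, the value $-\log_2\best_\delta(\alpha)$ of a
solvable goal is a minimum of maxima of numbers $w\cdot m$, taken over a family
of subsets of $B_M$ that does not depend on $w$.

Call two weight vectors \emph{equivalent} if they induce the same preorder on
$B_M$. On each equivalence class there is then a single $m_\delta\in B_M$ with
$\best_\delta(\alpha)=\alpha^{m_\delta}$.

Every class contains an integer vector of norm at most $(kM)^k$. To find one for
$w$, impose $x\cdot d\ge1$, $x\cdot d=0$ or $x\cdot d\le-1$, according to the
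sign of $w\cdot d$, for all integer vectors $d$ with $\norm d\le M$. A multiple of
$w$ satisfies this system, and the system implies $x\ge0$. So it has a vertex,
and we clear its denominators by Cramer's rule.

Enumerate all non-negative integer vectors $w$ of norm at most $(kM)^k$. For each
integer $\theta$ between $0$ and $(kM)^{k+1}$, adding weights and capping the sum
at $\theta+1$ gives an ordered monitor with $F_\stp=\{0,\dots,\theta\}$ and
$F_q=\emptyset$. Lemma~\ref{lem:monitor} therefore computes the optimal weight of
each goal at $w$, or detects that the goal is unsolvable, in time $M^{O(n)}$.
Any $m\in B_M$ with that weight can serve as $m_\delta$.

Finally, substitute $\alpha^{m_\delta}$, or $0$, for $\best_\delta$ in the
specification. Add $\alpha\in(0,1]^k$ and the comparisons between monomials that
define the class of $w$. The result has $k$ variables, and its length and degree
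are polynomial in $M$, so it is decidable in time $M^{O(1)}$. The total time is
$M^{O(n)}\le\exp_{k+1}(n^{O(1)})$.\qed
\end{proof}

\subsection{The Lower Bound}

The idea is to compare two numbers $x,y<T$ stored in the list by paying for
them. We have $x=y$ iff neither $T+(y-x)$ nor $T-(y-x)$ exceeds $T$. A negative
example will force the budget to be no larger than intended.

We describe stack programs in an imperative notation. Control points become
function symbols, and each instruction becomes a rule for each possible head of
the list. Besides pushing, popping and finite control, we use the following.
\begin{itemize}
\item \kw{choose} offers several rules to Prover.
\item \kw{pay} $z_j$ is a rule with label $z_j$. All other rules have label $1$.
\item \kw{stop} is a rule without conditions. To \emph{fail} is to have no rule.
\item \kw{check} $C$ is a rule with two conditions on the current list. One runs
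$C$, which never returns, and the other proceeds to the next instruction.
\item \kw{call} pushes a return marker, which is popped on return. It is used
only for a procedure that restores the list.
\end{itemize}
All other macros are expanded in place. The list ends in a bottom symbol that is
never removed. The \emph{main play} of a piece of code is the play in which
Refuter enters none of its checks.

Fix $n\ge1$ and put $T_j=\exp_{j+1}(n)$. Each level $j$ has its own brackets and
bit symbols. The \emph{$0$-numeral} of $x=\sum_i b_i2^i<T_0$ is
$\langle_0\,b_0\cdots b_{n-1}\,\rangle_0$. For $j\ge1$, the \emph{$j$-numeral} of
$x=\sum_i b_i2^i<T_j$ is
\[
\langle_j\ b_0\nu_0\ b_1\nu_1\ \cdots\ b_{T_{j-1}-1}\nu_{T_{j-1}-1}\ \rangle_j ,
\]
where $\nu_i$ is the $(j-1)$-numeral of $i$.

Some macros need only finite control and cost nothing. $\mac{Seek}_j$ pops until
$\langle_j$ is at the head. $\mac{Drop}_j$ pops through the next $\rangle_j$. The
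tests $\mac{Zero}_j$, $\mac{Nonzero}_j$ and $\mac{Max}_j$ seek the first
$j$-numeral and scan its bits. They stop if its value is $0$, positive, or
$T_j-1$, respectively, and otherwise they fail. $\mac{Write}_0$ pushes a
$0$-numeral chosen by Prover.

For $\epsilon\in\{-1,0,1\}$ and $t\in\{0,2\}$, the test
$\mac{Cmp}_j^{\epsilon,t}$ \emph{asserts} $y=x+\epsilon$. Here $x$ is the value
of the first $j$-numeral in the list, and $y$ is the value of the next one after
skipping $t$ more. At level $0$, Refuter selects a position $i<n$. The program
scans $x$, computes bit $i$ of $x+\epsilon$, fails on overflow or underflow, and
compares the result with bit $i$ of $y$. This has polynomial size and costs
nothing. Figure~\ref{fig:macros} gives the remaining macros.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l@{\quad}l|}\hline
&\\[-2mm]
\ $\mac{Write}_j$: & push $\rangle_j$; $\mac{Write}_{j-1}$;
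  \kw{check} $\mac{Max}_{j-1}$; push a chosen bit;\\
 & while Prover chooses to continue\\
 & \quad\{$\mac{Write}_{j-1}$; \kw{check} $\mac{Cmp}_{j-1}^{1,0}$;
   push a chosen bit\};\\
 & \kw{check} $\mac{Zero}_{j-1}$; push $\langle_j$\\[2mm]
\ $\mac{Exp}_j$: & \kw{choose} \{\kw{check} $\mac{Zero}_{j-1}$; \kw{pay} $z_j$\} or\\
 & \quad twice \{$\mac{Write}_{j-1}$; \kw{check} $\mac{Cmp}_{j-1}^{1,0}$;
   \kw{call} $\mac{Exp}_j$; $\mac{Drop}_{j-1}$\}\ \\[2mm]
\ $\mac{Pay}_j^\gamma$: & $\mac{Seek}_j$; pop; while the head is a bit $b$\\
 & \quad\{pop; if $b=\gamma$ then \{\kw{call} $\mac{Exp}_j$\};
   $\mac{Drop}_{j-1}$\};\\
 & pop\\[2mm]
\ $\mac{Full}_j$: & $\mac{Write}_j$; \kw{check} $\mac{Max}_j$;
  $\mac{Pay}_j^1$; \kw{pay} $z_j$\\[2mm]
\ $\mac{Fill}_j$: & $\mac{Full}_j$; $\mac{Fill}_{j-1}$\qquad
  (where $\mac{Fill}_0$ is \kw{stop})\\[2mm]
\ $\mac{Up}_j^{\epsilon,t}$: & $\mac{Pay}_j^0$; $t$ times $\mac{Drop}_j$;
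  $\mac{Pay}_j^1$; $1-\epsilon$ times \kw{pay} $z_j$\\[2mm]
\ $\mac{Down}_j^{\epsilon,t}$: & $\mac{Pay}_j^1$; $t$ times $\mac{Drop}_j$;
  $\mac{Pay}_j^0$; $1+\epsilon$ times \kw{pay} $z_j$\\[2mm]
\ $\mac{Cmp}_j^{\epsilon,t}$: &
  \kw{check} \{$\mac{Up}_j^{\epsilon,t}$; $\mac{Fill}_{j-1}$\};
  $\mac{Down}_j^{\epsilon,t}$; $\mac{Fill}_{j-1}$\\[2mm]\hline
\end{tabular}
\caption{Macros of level $j$, for $1\le j\le k$}\label{fig:macros}
\end{figure}

The \emph{intended behaviour} of their main plays is as follows, assuming that
the numerals they read are well formed.
\begin{itemize}
\item $\mac{Write}_j$ pushes a $j$-numeral and costs $0$.
\item $\mac{Exp}_j$ restores the list and costs $2^ie_j$, where $i$ is the value
of the first $(j-1)$-numeral.
\item $\mac{Pay}_j^\gamma$ pops through the first $j$-numeral, of value $x$. It
costs $xe_j$ if $\gamma=1$, and $(T_j-1-x)e_j$ if $\gamma=0$.
\item $\mac{Full}_j$ restores the list and costs $T_je_j$.
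\end{itemize}
Consequently the intended costs of $\mac{Up}_j^{\epsilon,t}$ and
$\mac{Down}_j^{\epsilon,t}$ are
\begin{equation}\label{eq:updown}
\bigl(T_j+(y-x-\epsilon)\bigr)e_j\qquad\text{and}\qquad
\bigl(T_j-(y-x-\epsilon)\bigr)e_j .
\end{equation}
Put $\tau_j=T_1e_1+\dots+T_je_j$ and $\tau_j^+=\tau_j+e_j$ for $j\ge1$, and
$\tau_0=\tau_{-1}=0$. In the rest of the paper, to \emph{win for $D$} means to
stop with a total cost in the downset $D$.

\begin{lemma}[Correctness of the Macros]\label{lem:macros}
Let $0\le j\le k$.
\begin{enumerate}
\item Prover can give the macros of level $j$ their intended behaviour, with any
value she likes in $\mac{Write}_j$, so that every play entering one of their
checks stops at a further cost of at most $\tau_{j-1}$. If the assertion of
$\mac{Cmp}_j^{\epsilon,t}$ is true, she can make all its plays stop at a cost of at
most $\tau_j$.
\item Suppose $\tau_i^+\notin D$ for $1\le i<j$. Then every strategy that wins for
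$D$ gives the macros of level $j$ their intended behaviour, whatever cost was
incurred before. If in addition $j=0$ or $\tau_j^+\notin D$, a position at the
start of $\mac{Cmp}_j^{\epsilon,t}$ is winning only if its assertion is true.
\end{enumerate}
In both items, ``the macros'' are $\mac{Write}_j$ and, for $j\ge1$,
$\mac{Exp}_j$, $\mac{Pay}_j^\gamma$ and $\mac{Full}_j$.
\end{lemma}
\begin{proof}
We use induction on $j$. Level $0$ holds by construction, so let $j\ge1$.

\smallskip\noindent[\emph{1.}] In $\mac{Write}_j$, Prover writes the indices
$T_{j-1}-1,\dots,0$ in this order. In $\mac{Exp}_j$ she takes the first
alternative if $i=0$, and otherwise writes $i-1$ both times. In $\mac{Full}_j$ she
writes $T_j-1$. Every check that arises is true, and it is either a cost-free
test or a comparison of level below $j$. This proves the first assertion.

In a true comparison, both costs in \eqref{eq:updown} equal $T_je_j$. A play that
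enters a check inside $\mac{Up}$ or $\mac{Down}$ costs at most
$T_je_j+\tau_{j-1}=\tau_j$. A play that enters a check inside a later
$\mac{Full}_i$ costs at most $T_je_j+\dots+T_ie_i+\tau_{i-1}=\tau_j$. The two
remaining plays cost exactly $\tau_j$.

\smallskip\noindent[\emph{2.}] Follow the main play of a winning strategy. It is
finite, and it cannot stop inside one of the four macros. Refuter may enter any
check along it, so all these checks start at winning positions. By the induction
hypothesis, each $\mac{Write}_{j-1}$ pushes a well-formed numeral and each check
is true.

The indices in $\mac{Write}_j$ therefore start at $T_{j-1}-1$, decrease by one
and end at $0$, so a $j$-numeral is pushed. In $\mac{Exp}_j$ the first alternative
forces $i=0$, and the second forces two calls with value $i-1$. Induction on $i$
gives the cost $2^ie_j$. The behaviour of $\mac{Pay}_j^\gamma$ and $\mac{Full}_j$
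follows.

If $y\ne x+\epsilon$, one of the costs in \eqref{eq:updown} is at least
$(T_j+1)e_j$. Refuter selects that branch and enters no further check. Then
$\mac{Fill}_{j-1}$ adds $\tau_{j-1}$, so the total is at least $\tau_j^+$ and lies
outside $D$.\qed
\end{proof}

\begin{theorem}[Complexity for Stack Programs]\label{thm:stack}
For every fixed $k\ge0$, tuning stack programs with $k$ unknowns is
$(k+1)$-\EXP-complete under polynomial-time reductions. If $k$ is part of the
input, it is \TOWER-complete. Hardness holds for specifications of the form
\begin{equation}\label{eq:spec}
\best_{\mathit{pos}}\ge1/2\ \wedge\ \best_{\mathit{neg}}<1/2 .
\end{equation}
\end{theorem}
\begin{proof}
For fixed $k$, membership is Proposition~\ref{prop:upper}. Unqualified stack
programs are closed under copies, and Lemma~\ref{lem:monitor} supplies the
hypotheses of Theorem~\ref{thm:transfer}(2). This gives membership in \TOWER.

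For hardness, consider an alternating machine with three counters, initially
$0$. Its instructions add a vector $(\epsilon_1,\epsilon_2,\epsilon_3)$ in
$\{-1,0,1\}^3$, test a counter for zero, branch existentially or universally, or
accept. Say that it \emph{accepts below $T$} if it has a finite accepting
computation tree with all counters in $[0,T-1]$. The class $(k+1)$-\EXP{} equals
alternating space $\exp_k(n^{O(1)})$ \cite{CKS81}. A tape of length $S$ is
simulated by three counters bounded by $2^{O(S)}$, two for its halves and one for
arithmetic \cite{FMR68}. So acceptance below $T_k$, with $n$ in unary, is
$(k+1)$-\EXP-hard. It is \TOWER-hard if $k$ is also an input.

Both goals start with only the bottom symbol in the list. The goal
$\mathit{neg}$ runs
\[
\kw{choose}\ j\in\{1,\dots,k\};\ \ \kw{pay}\ z_j;\ \ \mac{Fill}_j .
\]
If some $\tau_j^+$ belongs to $D$, Prover wins for $D$ by
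Lemma~\ref{lem:macros}(1), since she can keep all costs below $\tau_j^+$. If none
does, she loses by Lemma~\ref{lem:macros}(2), since the main play costs some
$\tau_j^+$. Thus $\mathit{neg}$ is losing iff
\begin{equation}\label{eq:tight}
\tau_j^+\notin D\qquad(1\le j\le k).
\end{equation}

The goal $\mathit{pos}$ first executes \kw{check} $\mac{Fill}_k$. It then executes
\{$\mac{Write}_k$; \kw{check} $\mac{Zero}_k$\} three times and simulates the
machine. The first three $k$-numerals hold the counters $3$, $2$ and $1$, in this
order. An addition is simulated by
\[
\mac{Write}_k;\ \ \kw{check}\ \mac{Cmp}_k^{-\epsilon_i,2}
\qquad\text{for }i=1,2,3 .
\]
For a zero test, Prover chooses the result, and a check drops the preceding
numerals and runs $\mac{Zero}_k$ or $\mac{Nonzero}_k$. Existential branching is
a choice of rule, universal branching is a rule with two conditions, and
acceptance is \kw{stop}. Expanding the macros multiplies the size by a constant
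at each level. So the program has size $2^{O(k)}$ times a polynomial in $n$ and
the size of the machine.

Best certainties are attained, so \eqref{eq:spec} says that $\mathit{pos}$ is
winning and $\mathit{neg}$ is losing for $D=D(w,1)$. Suppose this holds. Then
\eqref{eq:tight} holds, and by Lemma~\ref{lem:macros}(2) a winning strategy for
$\mathit{pos}$ describes an accepting computation tree below $T_k$.

Conversely, suppose that the machine accepts below $T_k$. If $k\ge1$, choose
positive weights with $w_j>\sum_{i>j}T_iw_i$, scaled so that $w\cdot\tau_k=1$.
Then $\tau_k\in D$ and \eqref{eq:tight} holds. Both facts are trivial for $k=0$.
So $\mathit{neg}$ is losing, and Prover wins $\mathit{pos}$ by following the
accepting tree and Lemma~\ref{lem:macros}(1).\qed
\end{proof}

The construction also limits any search over a grid of candidate factors.

\begin{corollary}[Precision of Solutions]
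For $k,n\ge1$ there is a satisfiable tuning instance for a stack program with $k$
unknowns, of size $2^{O(k)}n^{O(1)}$, all of whose solutions satisfy
$1-1/\exp_{k+1}(n)<\alpha_k<1$.
\end{corollary}
\begin{proof}
Take a machine that accepts at once. Every solution satisfies \eqref{eq:tight},
so the first check of $\mathit{pos}$ forces $\tau_k\in D(w,1)$. As
$\tau_k^+\notin D(w,1)$, we get $0<w_k\le1/T_k$.\qed
\end{proof}

\section{Nested Stack Programs}\label{sec:nested}

Theorem~\ref{thm:stack} might suggest that the quadratic bound of
Theorem~\ref{thm:transfer} is an artefact of its proof. We show that it is
reached as soon as a program can save and restore its list.

\begin{definition}[Nested Stack Programs]
A \emph{nested stack program} has rules
\[ p((a:X):Y)\xrightarrow{z}\mathit{true}\Leftarrow q_1(t_1),\dots,q_r(t_r), \]
where each $t_i$ is $(uX):Y$ with $|u|\le2$ (\emph{rewrite}), or
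$(a:X):(a:X):Y$ (\emph{duplicate}), or $Y$ (\emph{discard}). Goals have the form
$p(t)$, where $t$ is a finite list of words over $\Gamma$.\qed
\end{definition}

These are alternating pushdown systems of order two. Games and
Lemma~\ref{lem:game} carry over with the same proof. We include a standard
summary argument for the depth bound that we need.

\begin{lemma}[Elementary Depth]\label{lem:depth}
A solvable goal for an unqualified nested stack program, of total size $n$, has a
strategy whose plays all stop within $\exp_{O(1)}(n)$ moves.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of monotone maps $2^Q\to2^Q$. We define maps
$\Phi^i_a$ on $\mathcal F$, extended to words by composition. Put
$\Phi^0_a(f)(I)=\emptyset$. Put $p\in\Phi^{i+1}_a(f)(I)$ iff there is a rule for
$p$ and $a$ each of whose conditions $q(t)$ satisfies the following:
$q\in\Phi^i_u(f)(I)$ for a rewrite to $u$; $q\in g(g(I))$ with $g=\Phi^i_a(f)$ for
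a duplication; and $q\in I$ for a discard. These sets are monotone in $I$, $f$ and
$i$, so a fixpoint $\Phi=\Phi^H$ is reached for some $H\le\exp_{O(1)}(n)$.

Let $f_\varepsilon$ be constantly $\emptyset$, and let $f_u=\Phi_u(f_\varepsilon)$.
If Prover can force a stop from $(p,[u_1,\dots,u_l])$, the fixpoint equation and
induction on her strategy give $p\in f_{u_1}(\cdots f_{u_l}(\emptyset)\cdots)$.

Say that $v$ \emph{realizes} $f$ in $d$ moves if, whenever $p\in f(I)$, Prover can
force from $(p,v:Y)$, within $d$ moves, a stop or a configuration $(q,Y)$ with
$q\in I$. The empty word realizes $f_\varepsilon$ in one move, vacuously. Put
$c_0=2$ and $c_{i+1}=1+c_i^2$. If $v$ realizes $f$ in $d\ge1$ moves, then $av$
realizes $\Phi^i_a(f)$ in $c_id$ moves. This follows by induction on $i$: after the
first move, a rewrite needs at most $c_{i-1}^2d$ moves, a duplication at most
$2c_{i-1}d$, and a discard none. Hence $n\,c_H^{\,n}$ moves suffice for the
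goal.\qed
\end{proof}

\begin{theorem}[Complexity for Nested Stack Programs]\label{thm:nested}
For every fixed $k\ge2$, tuning nested stack programs with $k$ unknowns is in
$O(k^2)$-\EXP. It is $(\lfloor k^2/4\rfloor+1)$-\EXP-hard, already for
specifications of the form \eqref{eq:spec}.
\end{theorem}
\begin{proof}
The class is closed under copies. By Lemma~\ref{lem:depth}, exhaustive search
decides solvability in elementary time, so Theorem~\ref{thm:transfer}(2) applies.

For hardness, put $g=\lfloor k/2\rfloor$, $h=\lceil k/2\rceil$ and
$R=gh=\lfloor k^2/4\rfloor$. Name the unknowns $\hat z_1,\dots,\hat z_g$ and
$z_1,\dots,z_h$. We use numerals of levels $0,\dots,R$, and identify the level
$j=(r-1)h+c$ with the pair $(r,c)$, where $1\le r\le g$ and $1\le c\le h$. This
level pays in $z_c$, and its budget is selected by one payment of $\hat z_r$.
Accordingly we redefine
\[
\tau_{(r,c)}=e(\hat z_r)+\sum_{c'\le c}T_{(r,c')}\,e(z_{c'}),\qquad
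\tau^+_{(r,c)}=\tau_{(r,c)}+e(z_c).
\]

\noindent\emph{Paying without checks.} The macros act on the first inner list.
The instruction \kw{aside} $C$ pushes a return marker, duplicates the list, pops
the marker from the duplicate and runs $C$. It then discards the duplicate, pops
the marker and returns. In numerals of level $j\ge1$ we now take the bit nearest
the head as the \emph{most} significant. So a bit followed by $i$ further bits of
its level has weight $2^i$. For $j=(r,c)$ we replace two macros:
\begin{center}\small
\begin{tabular}{l@{\quad}l}
$\mac{Exp}_j$: & if the head is $\rangle_j$ then \kw{pay} $z_c$\\
 & else twice \kw{aside} \{pop; $\mac{Drop}_{j-1}$; $\mac{Exp}_j$\}\\[1mm]
$\mac{Pay}_j^\gamma$: & $\mac{Seek}_j$; pop; while the head is a bit $b$\\
 & \quad\{pop; $\mac{Drop}_{j-1}$; if $b=\gamma$ then \kw{aside} $\mac{Exp}_j$\};\\
 & pop
\end{tabular}
\end{center}
With $i$ bits remaining, $\mac{Exp}_j$ pays $z_c$ exactly $2^i$ times. On a numeral
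of value $x$, the macro $\mac{Pay}_j^\gamma$ therefore pays $z_c$ exactly $x$ times
if $\gamma=1$, and $T_j-1-x$ times if $\gamma=0$. It contains no choice and no
check.

\smallskip\noindent\emph{Comparisons.} We keep $\mac{Write}_j$, $\mac{Up}_j$ and
$\mac{Down}_j$, with $z_c$ in place of $z_j$, and define:
\begin{center}\small
\begin{tabular}{l@{\quad}l}
$\mac{Base}_j$: & for $c'=1,\dots,c-1$ \{$\mac{Write}_{(r,c')}$;
   \kw{check} $\mac{Max}_{(r,c')}$\};\\
 & for $c'=c-1,\dots,1$ \{$\mac{Pay}^1_{(r,c')}$; \kw{pay} $z_{c'}$\};\ \
   \kw{pay} $\hat z_r$\\[1mm]
$\mac{Top}_j$: & $\mac{Write}_j$; \kw{check} $\mac{Max}_j$; $\mac{Base}_j$;
   $\mac{Pay}^1_j$; \kw{pay} $z_c$\\[1mm]
$\mac{Cmp}_j^{\epsilon,t}$: & $\mac{Base}_j$;
   \kw{check} \{$\mac{Up}_j^{\epsilon,t}$; \kw{stop}\};
   $\mac{Down}_j^{\epsilon,t}$; \kw{stop}
\end{tabular}
\end{center}
The intended main play of $\mac{Base}_j$ restores the list and costs
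$\tau_j-T_je(z_c)$. That of $\mac{Top}_j$ costs $\tau_j$. Two facts follow by
induction on $j$.
\begin{itemize}
\item[(i)] Prover can give $\mac{Write}_j$, $\mac{Base}_j$ and $\mac{Top}_j$ their
intended behaviour so that every other play stops with a cost in
$\{0,\tau_1,\dots,\tau_{j-1}\}$. She can make every play of a true comparison of
level $j$ stop with a cost in $\{0,\tau_1,\dots,\tau_j\}$. Indeed, in these three
macros all checks precede the first payment, and each is a cost-free test or a
comparison of lower level. The two remaining plays of a true comparison cost
$\tau_j$, by \eqref{eq:updown} with $e(z_c)$ in place of $e_j$.
\item[(ii)] If $\tau_i^+\notin D$ for $1\le i<j$, a strategy that wins for $D$ gives
these three macros their intended behaviour. If also $\tau_j^+\notin D$, only true
comparisons of level $j$ are winning. Indeed, the comparisons of lower level force
the indices in each $\mac{Write}$, exactly as in Lemma~\ref{lem:macros}(2). The
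payments are then determined. In a false comparison, \eqref{eq:updown} gives a play
of cost at least $\tau_j^+$.
\end{itemize}

\noindent\emph{The reduction.} The goal $\mathit{pos}$ executes
\kw{check} \{$\mac{Top}_j$; \kw{stop}\} for $j=1,\dots,R$. It then simulates a
counter machine with $R$-numerals, as in Theorem~\ref{thm:stack}. The goal
$\mathit{neg}$ chooses $j=(r,c)$ and runs $\mac{Top}_j$; \kw{pay} $z_c$; \kw{stop}.
For fixed $k$ the program has polynomial size.

Suppose that \eqref{eq:spec} holds, and put $D=D(w,1)$. We claim that
$\tau_j\in D$ and $\tau_j^+\notin D$ for all $j$. Assume this for the levels below
$j$. By (ii), the $j$th initial check of $\mathit{pos}$ has a play of cost
$\tau_j$, so $\tau_j\in D$. If $\tau_j^+$ were in $D$, Prover would win
$\mathit{neg}$ by (i). This proves the claim. By (ii) the simulation is faithful,
and the machine accepts below $T_R$.

Conversely, suppose that it accepts below $T_R$. Put $K=T_R+1$. Give $z_c$ the
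weight $K^{-c}$, and give $\hat z_r$ the positive weight
$1-\sum_{c=1}^hT_{(r,c)}K^{-c}$. Then
\[
w\cdot\tau_{(r,c)}=1-\sum_{c'>c}T_{(r,c')}K^{-c'}\ \in\ (1-K^{-c},\,1] .
\]
So $\tau_j\in D$ and $\tau_j^+\notin D$ for all $j$. Prover wins $\mathit{pos}$ by
(i) and loses $\mathit{neg}$ by (ii). Since acceptance below $T_R$ is
$(R+1)$-\EXP-hard, the theorem follows.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For finite programs over certainty degrees, and within classes closed under
copies, choosing attenuation factors is decidable exactly when solving
unqualified goals is. The two problems differ widely in complexity. For stack
programs each unknown adds exactly one exponential. Under the elementary bounds
of Theorem~\ref{thm:transfer}(2), at most $O(k^2)$ exponentials are needed, and
nested stack programs attain this order. The quadratic growth has a simple
source: each of about $k/2$ real weights can hold about $k/2$ independent budgets
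in its digits.

Several questions remain. We have not determined the exact number of
exponentials for nested stack programs. Our lower bounds use factors extremely
close to $1$, and our upper bounds count known factors among the unknowns, so
finer results may hold for programs with many known factors and few unknown ones.
Finally, Lemma~\ref{lem:scales} uses the linear form of thresholds in $\U$. It
would be interesting to know whether a similar bound on the number of scales
holds for every qualification domain that is expressible by real constraints in
the sense of \cite{CRR09}.

\end{document}
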